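# Trajectory-Adaptive High-Probability Bounds for Stochastic Variance-Reduced Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive estimators such as SPIDER, STORM and PAGE track a population quantity along the iterates of an algorithm. Luo et al. recently proved one high-probability bound for all of them. With $O(1)$ samples per step, that bound has a floor set by the step length. We replace the step length by the entropy integral $J_t$ of the points actually visited. Along any adaptive trajectory, our estimator has error $O(\tau\sqrt{\kappa+\ln(t/\delta)})$ at all times $t$ in a $\kappa$-smooth space, using at most $t+96J_t^2/\tau^2$ samples. This recovers the tuned bounds of Luo et al. and is polynomially better on confined or diffusive trajectories. For $\delta\le 1/T$ we prove that the cost is optimal up to constants for every profile of packing numbers, and up to $O(\ln T(\ln\ln T)^2)$ for every individual trajectory. As an application, the oracle complexity of the switching gradient method for expectation constraints drops from $\tilde O(\varepsilon^{-3})$ to $\tilde O(\varepsilon^{-2})$.

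## 1 Introduction

Many stochastic algorithms need an estimate $v_t$ of a mean $g(w_t)=\mathbb E\,G(w_t,\xi)$ at every iterate. The mean may be a gradient that determines the next step, or a constraint value that determines feasibility. Variance reduction saves samples by estimating differences between nearby points.

Luo et al. [1] put momentum, STORM, PAGE, SPIDER [2–4] and their second-order variants into one recursion, and their Main Theorem 4.2 bounds its error with high probability. Suppose the noise has size $\sigma$ and Lipschitz constant $\ell$, and the steps have length $\eta$. With $O(T)$ samples over $T$ steps, their tuned bound for stochastic differences is

$$\|v_t-g(w_t)\|\lesssim\sqrt{\sigma\ell\eta\,(\kappa+\ln(T/\delta))}.\tag{1}$$

This bound does not decrease with $T$, even when the iterates keep returning to the same region. The floor belongs to the recursion itself (Proposition 5.2), which always corrects from the previous iterate. Related methods adapt to the total path length [5] or use a binary tree over time [6, 7], but they also pay again for each revisit.

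We make the point from which one corrects a design choice, and select it by distance. The cost then depends only on the set of visited points. Appendix E discusses related work.

**Contributions.**

- **Estimation bound.** We give an online estimator whose cost is controlled by an entropy integral of the realized trajectory. It needs no horizon, step bound or variance budget (Main Theorem 4.1).
- **Optimality.** We determine the minimax cost of every fixed trajectory up to constants, and compare the online cost with it (Theorems 4.2 and 4.3).
- **Nonconvex optimization.** We recover the $\tilde O(\varepsilon^{-3})$ rate for mirror descent and lower its exponent on bounded finite-dimensional domains (Section 6.1).
- **Constrained optimization.** The switching method of [1] attains $\tilde O(\varepsilon^{-2})$ under the same assumptions once its estimator is replaced (Theorem 6.1).

## 2 Preliminaries

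The iterates lie in a subset $\mathcal W$ of a normed space $\mathcal X$. The oracle $G(w,\xi)$ has mean $g(w)$ and takes values in a $\kappa$-smooth space $\mathcal G$. This means that $p=\|\cdot\|^2$ is continuously differentiable and $p(z+z')\le p(z)+\langle\nabla p(z),z'\rangle+\kappa p(z')$. Samples $\xi$ are i.i.d., and one sample may be evaluated at several points.

The trajectory $w_1,w_2,\dots$ is *adaptive*: $w_t$ may depend on $g$ and on all earlier samples. We write $e_t=v_t-g(w_t)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

A random vector $Z$ *has proxy* $s$ if $\mathbb E\exp(\|Z\|^2/s^2)\le2$. Proxy $0$ means $Z=0$. Unless stated otherwise, $\rho(x,y)=\ell\|x-y\|$.

**Assumption 2.1** ([1, Assumptions 3.2 and 5.2]). The noise $Z(x)=G(x,\xi)-g(x)$ has proxy $\sigma$, and $Z(x)-Z(y)$ has proxy $\rho(x,y)$.

**Definition 2.2 (Entropy integral).** For a finite set $W$, let $P(W,r)$ be the largest number of its points with pairwise $\rho$-distances greater than $r$. Put

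$$J(W)=\int_0^\sigma\sqrt{P(W,r)}\,dr,\qquad J_t=J(\{w_1,\dots,w_t\}),\qquad r_k=\sigma2^{-k}.$$

Let $C(\delta)=\sqrt\kappa+\sqrt{3\ln(1/\delta)}$.

**Fact 2.3** ([1, Theorem B.2], building on [8]). Let $Y_1,\dots,Y_n$ be martingale differences in $\mathcal G$ with predictable conditional proxies $\Sigma_i$. For every deterministic $V>0$,

$$\mathbb P\Big(\big\|\textstyle\sum_iY_i\big\|>C(\delta)\sqrt V\ \text{ and }\ \sum_i\Sigma_i^2\le V\Big)\le\delta .$$

## 3 An Anchored Estimator

Add a root $o$ with $G(o,\cdot)=g(o)=0$ and $\rho(x,o)=\sigma$. A *link* from $x$ to $y$ is an estimate of $g(x)-g(y)$. A reset in the sense of [1] is a link to $o$.

**Assumption 3.1 (Links).** There is $\chi\ge0$ such that a link built from $n$ fresh samples equals

$$g(x)-g(y)+b+\frac1n\sum_{i=1}^nZ_i .$$

Here $\|b\|\le\chi\rho(x,y)^2/n$ and, given the past, the $Z_i$ are independent and centered with proxy $\rho(x,y)$.

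Under Assumption 2.1, the average of $G(x,\xi_i)-G(y,\xi_i)$ is such a link with $\chi=0$.

**The recursion.** The estimator takes $\sigma$, $\rho$ and an accuracy parameter $\tau>0$. It maintains a tree on $\{o,1,\dots,t\}$. Each node $u\neq o$ has a level $k(u)\ge0$, a radius $r(u)=r_{k(u)}$, a weight $s_u$, and a link $\Delta_u$ from $w_u$ to its parent's point. Step $t$ has four parts.

1. **Anchor.** Among the nodes $u<t$ with $\rho(w_t,w_u)\le r(u)$, take the earliest one of largest level. Make it the parent of $t$ and set $k(t)=k(u)+1$. If there is none, the parent is $o$ and $k(t)=0$. Let $\Pi_t$ consist of $t$ and its ancestors other than $o$.

2. **Weights.** Set $s_t=0$. Add to every $s_u$, $u\in\Pi_t$, the smallest common amount $\nu_t\ge t^{-2}$ after which
$$\sum_{u\in\Pi_t}\frac{r(u)}{\sqrt{s_u}}\le\sigma.\tag{2}$$

3. **Links.** The *class* of $u$ is $c_u=\lceil\log_4s_u\rceil$, and its batch size is $n_u=\lceil\sigma r(u)2^{c_u}/\tau^2\rceil$. Draw $\Delta_t$ with $n_t$ samples. For every other $u\in\Pi_t$ whose class has changed and for which $n_u\ge2$, redraw $\Delta_u$ with $n_u$ fresh samples.

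4. **Output.** Return $v_t=\sum_{u\in\Pi_t}\Delta_u$.

The path $\Pi_t$ has one node at each level $0,\dots,k(t)$. Since $\sum_kr_k=2\sigma$, we have $\nu_t\le4$. The weight $s_u$ is the sum of $\nu_i$ over the subtree of $u$. Weights only increase, so the current link of $u$ always has exactly $n_u$ samples.

### 3.1 Error Decomposition

Let $\rho_u\le2r(u)$ be the distance from $u$ to its parent. The targets of the links telescope, so $e_t$ is the sum of the biases and noises of the links on $\Pi_t$. Since $2^{c_u}\ge\sqrt{s_u}$, inequality (2) gives

$$\sum_{u\in\Pi_t}\frac{\rho_u^2}{n_u}\le\frac{4\tau^2}{\sigma}\sum_{u\in\Pi_t}\frac{r(u)}{\sqrt{s_u}}\le4\tau^2.\tag{3}$$

In particular, the total bias is at most $4\chi\tau^2$.

## 4 Trajectory-Adaptive Estimation Error Bound

> **Main Theorem 4.1.** Let Assumption 3.1 hold for a metric $\rho$ on $\mathcal W$, with the value $\infty$ allowed. Along every adaptive trajectory, the number of samples drawn through step $t$ satisfies, on every run,
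> $$N_t\le t+96\,J_t^2/\tau^2 .$$
> For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $t\ge1$,
> $$\|e_t\|\le11\,\tau\,C\big(\delta/(4t)^{14}\big)+4\chi\tau^2 .$$

Put $\Gamma=\kappa+\ln(2T/\delta)$. Under Assumption 2.1, accuracy $\varepsilon$ at all $t\le T$ therefore costs

$$N_T\lesssim T+\Gamma J_T^2/\varepsilon^2.\tag{4}$$

The estimator does not need to know $J_T$ in advance.

The main difficulty is that $\Pi_t$ is chosen after most of its links were drawn. The trajectory can move toward branches with large errors, so (3) alone does not give concentration. Bounding the links one at a time would cost a further factor of order $\sqrt{\ln t}$ in the error. Redrawing at class changes avoids this loss: the relevant links can then be identified, before they are sampled, from $O(\ln t)$ bits. The proof is in Appendix A.

### 4.1 Optimality

Fix a set $W$ of $T$ points, known in advance. An estimator may choose points and samples adaptively, and may reuse a sample any number of times. Each evaluation of $G$ costs one query. The oracle's domain is $W$ or, if $\mathcal X$ is a Hilbert space, any set containing $W$.

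Let $N^*(W)$ be the least worst-case expected number of queries needed to estimate $g$ within $\varepsilon$ on all of $W$, with probability $1-\delta$, for every oracle satisfying Assumption 2.1.

For a pair $e=\{x,y\}\subset W\cup\{o\}$, let $b_e=(\mathbf 1_x-\mathbf 1_y)/\rho(x,y)\in\mathbb R^W$, where $\mathbf 1_o=0$. For a probability vector $\pi$ on pairs, define

$$\mathcal L(\pi)=\sum_e\pi_eb_eb_e^\top,\qquad \mathcal R(W)=\min_{\pi:\,\mathcal L(\pi)\succ0}\ \max_{x\in W}\ (\mathcal L(\pi)^{-1})_{xx}.$$

Thus $\mathcal R(W)$ is the largest effective resistance to $o$ in the best network of unit cost.

**Theorem 4.2 (Cost of a fixed trajectory).** Let $\delta\le1/\max\{T,8\}$. Let $\mathcal G$ be $\mathbb R$ with $\kappa=1$, or the sequence space $l^q$ with $q\ge2$ and $\kappa=q-1$. If $\kappa>\ln(1/\delta)$, assume also $\varepsilon^2\le c_0\mathcal R(W)/T$ for a small absolute constant $c_0$. Then

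$$N^*(W)\asymp T+\Gamma\,\mathcal R(W)/\varepsilon^2 .$$

**Theorem 4.3 (Resistance and entropy).** Let $|W|=T\ge8$.

(i) We have
$$\sup_{k\ge0}r_k^2P(W,r_k)+\frac{J(W)^2}{\ln T\,(\ln\ln T)^2}\lesssim\mathcal R(W)\lesssim J(W)^2.$$

(ii) There is a subset $W'$ of a Hilbert space with $T/2<|W'|\le T$, with $P(W',r)\le P(W,r)$ for all $r$, and with $\mathcal R(W')\ge J(W)^2/256$.

In the regime of Theorem 4.2, part (ii) shows that (4) is optimal up to a constant for every packing profile, including its dependence on $\kappa$ and $\delta$. By part (i), an estimator that knows the trajectory in advance saves at most a factor $O(\ln T(\ln\ln T)^2)$ on any trajectory. It saves only a constant when one scale contributes a constant fraction of $J$. For bounds monotone in the packing numbers, a gap of $\ln T$ is unavoidable (Remark B.2).

## 5 Instantiations of the Estimation Error Bound

Let $S$ bound the path length $\sum_{t<T}\|w_{t+1}-w_t\|$. Let $Q^2$ bound the quadratic variation $\sum_j\|w_{t_{j+1}}-w_{t_j}\|^2$ over all increasing sequences of times in $[T]$.

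**Proposition 5.1.** The bounds in the middle column below hold. With $\tau$ equal to that bound divided by $\sqrt T$, the estimator draws at most $97T$ samples. For $\chi=0$ and $S=\eta T$, its error is $O(\sqrt\Gamma(\sigma/\sqrt T+\mathcal E))$.

| Trajectory | Bound on $J_T$ | $\mathcal E$ |
|---|---|---|
| Arbitrary | $\sigma+2\sqrt{\sigma\ell S}$ | $\sqrt{\sigma\ell\eta}$ |
| Diameter $D$, dimension at most $d$, $d\ge3$ | $\sigma+10\ell\sqrt{DS}\,(D/S)^{\frac1{2d-2}}$ | $\ell\sqrt{D\eta}\,(D/(\eta T))^{\frac1{2d-2}}$ |
| Quadratic variation $Q^2$ | $2\sigma+\frac12\ell Q\ln T$ | $\ell Q\ln T/\sqrt T$ |

We now compare with the three families in [1, Table 2], each tuned to use $O(T)$ samples beyond its initial batch.

### 5.1 Family 1: Zeroth-Order Correction

Suppose $g$ is $L$-Lipschitz and the noise has proxy $\sigma$. Take $\rho=\infty$ between distinct points, so that all links go to $o$. Pass $w_t$ to the estimator only if it is farther than $\varepsilon/L$ in norm from every point passed before. Otherwise, reuse the estimate of a passed point within that distance.

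If $m$ points are passed, then $J=\sigma\sqrt m$, so accuracy $2\varepsilon$ costs $O(m+m\Gamma\sigma^2/\varepsilon^2)$. The number $m$ is at most a packing number of the trajectory. Its worst-case bound $m\le1+L\eta T/\varepsilon$ gives the tuned error $(\Gamma\sigma^2L\eta)^{1/3}$ of [1].

### 5.2 Family 2: First-Order Correction

This is the setting of Assumption 2.1. The first row of the table recovers (1), with $\sigma/\sqrt T$ accounting for the initial batch. The other two rows vanish as $T$ grows with the other parameters fixed. A better analysis of STORM or SPIDER could not give them.

**Proposition 5.2.** Fix any deterministic trajectory in a Hilbert space whose steps all have length $\eta\le\sigma/(4\ell)$. There is a scalar Gaussian oracle satisfying Assumption 2.1 with the following property. Run

$$v_t=G(w_t,\xi_t)+\beta_t\big(v_{t-1}-G(w_{t-1},\xi_t)\big)$$

with any deterministic schedule of $\beta_t\in[0,1]$, resets and reset batch sizes. If at most $AT$ samples are drawn, then $\max_t\operatorname{Var}(e_t)\gtrsim\sigma\ell\eta/A$.

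### 5.3 Family 3: Second-Order Correction

Suppose $\mathcal W$ is convex, $\nabla g$ is $\alpha$-Lipschitz, and $\nabla G-\nabla g$ is centered with proxy $\gamma$ in operator norm. Following [9], link two points by

$$\frac1n\sum_{i=1}^n\nabla G\big(y+\tfrac in(x-y),\xi_i\big)(x-y).$$

The bias of this Riemann sum is at most $\alpha\|x-y\|^2/(2n)$. With ordinary batches as root links, Assumption 3.1 holds for any $\ell\ge\gamma$ with $\chi=\alpha/(2\ell^2)$.

For steps of length at most $\eta$, take $\ell=\max\{\gamma,(\alpha^2\sigma\eta/\Gamma)^{1/3}\}$ and $\tau^2=\sigma\ell\eta$. This gives the tuned error $\sqrt{\Gamma\sigma\gamma\eta}+(\Gamma\alpha\sigma^2\eta^2)^{1/3}$ of [1]. For general trajectories, (4) holds with $\ell^2=\gamma^2+\alpha\varepsilon$.

## 6 Optimization Guarantees from Anchored Estimation

In both applications $\mathcal W$ is closed and convex, and the update is the mirror step of [1],

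$$w_{t+1}=\arg\min_{w\in\mathcal W}\{\eta\langle U_t,w\rangle+D_\Phi(w,w_t)\},$$

where $D_\Phi$ is the Bregman divergence of a $1$-strongly convex mirror map.

### 6.1 Application 1: Stochastic Optimization with Mirror Descent

Let $g=\nabla f$ be $L$-Lipschitz, let Assumption 2.1 hold, and take $U_t=v_t/\|v_t\|_*$. Write $\Delta_f=f(w_1)-\inf f$. For any estimator, [1, Appendix E.2] bounds the averaged stationarity measure of that paper by

$$\frac{4\Delta_f}{\eta T}+2L\eta+\frac8T\sum_t\|e_t\|_* .$$

This is at most $\varepsilon$ if $\eta=\varepsilon/(6L)$, $T=\lceil72\Delta_fL/\varepsilon^2\rceil$ and $\|e_t\|_*\le\varepsilon/24$ for all $t$. The path length is then at most $12\Delta_f/\varepsilon$. By (4), the cost is $O(T+\Gamma\sigma^2\varepsilon^{-2}+\Gamma\sigma\ell\Delta_f\varepsilon^{-3})$, which matches [1].

On a domain of diameter $D$ and dimension $d\ge3$, the same algorithm with the same parameters costs

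$$O\Big(T+\frac{\Gamma}{\varepsilon^2}\Big[\sigma^2+\ell^2D^2\Big(\frac{\Delta_f}{D\varepsilon}\Big)^{\frac{d-2}{d-1}}\Big]\Big)=\tilde O\big(\varepsilon^{-3+\frac1{d-1}}\big).$$

### 6.2 Application 2: Expectation-Constrained Stochastic Optimization

We minimize $f$ subject to $h(w)=\mathbb EH(w,\xi)\le0$. As in [1, Assumption 6.2], $f$ and $h$ are convex, a solution $w^\star$ exists, and $D_\Phi\le R^2/2$ on $\mathcal W$. The stochastic subgradients $F'$ and $H'$ are unbiased, use fresh randomness, and have dual norm at most $M$. The oracle $H$ satisfies Assumption 2.1.

Let $T\ge2$ be the least integer with $T\ge64R^2M^2\Lambda/\varepsilon^2$, where $\Lambda=\ln(2T^3/\delta)$, and let $\eta=R^2/(\varepsilon T)$. Track $h$ with the anchored estimator, using $\tau=\varepsilon/\big(11\,C(\delta/(2(4T)^{14}))\big)$. Use $U_t=F'(w_t)$ if $v_t\le2\varepsilon$, and $U_t=H'(w_t)$ otherwise.

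**Theorem 6.1.** Let $\varepsilon\le RM$. With probability at least $1-\delta$, the set $\{t:v_t\le2\varepsilon\}$ is nonempty, the average $\bar w$ of its iterates satisfies $f(\bar w)-f(w^\star)\le\varepsilon$ and $h(\bar w)\le3\varepsilon$, and the total number of oracle calls is

$$O\big(\Lambda\,(R^2M^2+\sigma^2+\ell^2R^2\ln^3T)\,\varepsilon^{-2}\big).$$

The earlier bounds for this method are $\tilde O(\varepsilon^{-4})$ [10] and $\tilde O(\varepsilon^{-3})$ [1]. The exponent $2$ is already necessary for unconstrained convex problems. Appendix D proves the theorem by showing that the iterates have quadratic variation $O(R^2\ln T)$, with no constraint qualification.

## 7 Conclusion

The cost of variance-reduced estimation is governed by the geometry of the visited set. An online tree attains the best bound expressible through packing numbers, even on adaptive trajectories. It stores past iterates, and its sample bound is amortized over steps. Our lower bounds concern value oracles and $\delta\le1/T$. We leave open whether an online estimator can match $\mathcal R(W)$ within a constant on every trajectory.

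# Appendices

Appendix A proves the main theorem, and Appendix B proves the optimality results. Appendices C and D treat the instantiations and Application 2. Appendix E discusses related work.

## A Proof of the Estimation Error Bound

### A.1 The Cost of the Weights

**Lemma A.1.** After step $t$, the quantity $\Psi_t=\sum_{u\le t}r(u)\sqrt{s_u}$ is at most $12J_t^2/\sigma$.

*Proof.* Two nodes of level $k$ are more than $r_k$ apart. Otherwise the earlier one was a candidate parent for the later one, whose level would then exceed $k$. So the number $m_k$ of level-$k$ nodes is at most $P(r_k)$, the packing number of $\{w_1,\dots,w_t\}$. Since $P$ is nonincreasing,

$$\sigma\le I:=\sum_kr_k\sqrt{m_k}\le2\sum_k\int_{r_{k+1}}^{r_k}\sqrt{P(r)}\,dr=2J_t .$$

Let $\bar s=\sum_{i\le t}\nu_i$. Subtrees rooted at the same level are disjoint, so Cauchy–Schwarz on each level gives $\Psi_t\le I\sqrt{\bar s}$.

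If $\nu_i>i^{-2}$, then (2) holds with equality at step $i$. The inequality $\sqrt s-\sqrt{s-\nu}\ge\nu/(2\sqrt s)$ then gives $\Psi_i-\Psi_{i-1}\ge\sigma\nu_i/2$. Hence $\Psi_i-\Psi_{i-1}\ge\sigma(\nu_i-i^{-2})/2$ at every step. Summing,

$$\bar s-2\le2\Psi_t/\sigma\le2(I/\sigma)\sqrt{\bar s}.$$

As $I\ge\sigma$, this forces $\sqrt{\bar s}\le3I/\sigma$. Thus $\Psi_t\le3I^2/\sigma\le12J_t^2/\sigma$. ∎

### A.2 Short Descriptions of Adaptive Paths

Fix $t$ and put $K=\lceil\log_2t\rceil+1$, so that $2t\le2^K<4t$. The *trunk* consists of the nodes of $\Pi_t$ that have level below $K$ and $n_u\ge2$ at step $t$. Radii and weights are nonincreasing down the tree. The trunk is therefore an initial segment $u_0,\dots,u_{m-1}$ of the path from the root.

**Lemma A.2.** There is a deterministic family of at most $(4t)^{12}$ rules with two properties. Each rule decides whether to select a link before any sample of that link is drawn. On every run, some rule selects exactly the current links of the trunk.

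*Proof.* A node *enters* class $c$ at the first step after whose weight update it has class $c$. Only one root path is updated per step. So at most one child of a given node enters a class in any step.

Through step $t$, all weights and their total $\bar s$ lie in $[t^{-2},4t]$. All classes therefore lie in $\{-K+1,\dots,K\}$.

*The family.* A rule is specified by a length $m\le K$, two nonincreasing sequences of classes $(c_k)_{k<m}$ and $(d_k)_{k<m}$, and integers

$$1\le j_k\le4^{d_{k-1}-d_k+1}\quad(0\le k<m),\qquad d_{-1}:=K .$$

Each sequence has at most $\binom{3K}K\le8^K$ possibilities, counting all lengths. Given the sequences, the number of choices of $(j_k)$ telescopes to $4^{K-d_{m-1}+m}\le64^K$. There are at most $2^{12K}\le(4t)^{12}$ rules in total.

*The selection.* Let $\hat u_{-1}=o$, and let $\hat u_k$ be the $j_k$-th child of $\hat u_{k-1}$ to enter class $d_k$. The rule selects a link drawn at step $i\le t$ if, for some $k$, all of the following hold:

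- the weight updates through step $i$ have determined $\hat u_0,\dots,\hat u_k$;
- the link belongs to $\hat u_k$;
- $\hat u_k$ enters class $c_k$ at step $i$.

Weights are updated before sampling, so the first property holds.

*A rule for the realized trunk.* Let $c_k$ be the class of $u_k$ at step $t$, and set $t_m=t$. For $k=m-1,\dots,0$, let $d_k$ be the class of $u_k$ at step $t_{k+1}$, and let $t_k\le t_{k+1}$ be the step at which it entered that class. Let $j_k$ be the rank of $u_k$ among the children of its parent, in order of entering class $d_k$.

At step $t_k$, the parent has weight at most $4^{d_{k-1}}$, where the weight of $o$ is $\bar s$. At the same step, $j_k$ of its children each have weight above $4^{d_k-1}$. Hence $d_k\le d_{k-1}$ and $j_k\le4^{d_{k-1}-d_k+1}$, so these data define a rule.

This rule has identified $u_0,\dots,u_k$ by step $t_k$. Since $d_k\le c_k$, that is no later than the step at which $u_k$ enters class $c_k$. Since $n_{u_k}\ge2$, the current link of $u_k$ was drawn at exactly that step. The rule therefore selects these links and no others. ∎

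### A.3 Proof of Main Theorem 4.1

*Samples.* Each node draws at most one link with batch size $1$. A link with larger batch size, drawn in class $c$, uses at most $2\sigma r(u)2^c/\tau^2$ samples. A node draws at most once per class, and $\sum_{c\le c_u}2^c\le4\sqrt{s_u}$. Hence $N_t\le t+8\sigma\Psi_t/\tau^2$, and Lemma A.1 gives the claim. Since $J_t\le\sigma\sqrt t$, the count $N_t$ also has a deterministic bound.

*Concentration.* Fix $t$, and put $\delta_t=\delta/(4t)^{14}$ and $C_t=C(\delta_t)$.

At most $t^2$ links are drawn through step $t$, indexed by node and step. Apply Fact 2.3 to each one, conditionally on the past. Except with probability $t^2\delta_t$, every link with length $\rho$ and batch size $n$ has noise at most $C_t\rho/\sqrt n$.

For each rule of Lemma A.2, the selected terms $Z_i/n$ form a martingale difference sequence in sampling order, with zeros for unselected samples. Apply Fact 2.3 to each rule with $V=4\tau^2$. By (3), the rule that selects the trunk satisfies the variance condition. So, except with probability $(4t)^{12}\delta_t$, the total noise of the trunk is at most $2\tau C_t$.

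*The remaining nodes.* If $u\in\Pi_t$ has $n_u=1$, then $\sigma r(u)\sqrt{s_u}\le\tau^2$. Also $r(u)/\sqrt{s_u}\le\sigma$ by (2). Multiplying gives $r(u)\le\tau$. The radii halve along the path, so these nodes have $\sum\rho_u\le4\tau$ and contribute at most $4\tau C_t$.

A node of $\Pi_t$ at level $k\ge K$ has $s_u\ge t^{-2}$, so $\rho_u/\sqrt{n_u}\le2\tau\sqrt{t2^{-k}}$. As $2^K\ge2t$, these nodes contribute at most $2(1+\sqrt2)\tau C_t\le5\tau C_t$.

Adding the three contributions and the bias gives the error bound. The total failure probability is at most $\sum_t2(4t)^{12}\delta_t=\sum_t\delta/(8t^2)\le\delta$. ∎

## B Proofs of the Optimality Results

Write $\mathcal R=\mathcal R(W)$. Its defining minimum is attained, because the objective diverges as $\mathcal L(\pi)$ becomes singular. Fix a minimizer $\pi$ and let $\mathcal L=\mathcal L(\pi)$.

**Lemma B.1.** There is a map $\varphi=(\varphi_x)_{x\in W}$ from the oracle's domain to $\mathbb R^W$ with

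$$\|\varphi(y)\|_2\le\sigma,\qquad\|\varphi(y)-\varphi(z)\|_2\le\rho(y,z),\qquad\sum_x\varphi_x(x)^2=\mathcal R .$$

*Proof.* Each function $\pi\mapsto(\mathcal L(\pi)^{-1})_{xx}$ is convex and smooth. The optimality condition for their maximum gives a probability vector $\lambda$, supported on the points with $(\mathcal L^{-1})_{xx}=\mathcal R$, such that $\pi$ minimizes their $\lambda$-average. Differentiating toward the point mass at a pair $e$ yields

$$\sum_x\lambda_x(\mathbf 1_x^\top\mathcal L^{-1}b_e)^2\le\mathcal R .$$

Hence $\varphi_x(y)=\sqrt{\lambda_x/\mathcal R}\,(\mathcal L^{-1})_{xy}$ has all three properties on $W$. If $\mathcal X$ is a Hilbert space, extend $\varphi$ with the same Lipschitz constant by Kirszbraun's theorem. Then project onto the ball of radius $\sigma$. ∎

### B.1 Proof of Theorem 4.2

The condition on $\delta$ gives $\Gamma\asymp\kappa+\ln(1/\delta)$.

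**Upper bound.** By [11, Theorem 3.1], a sum $A$ of rank-one positive semidefinite matrices in dimension $n$ has a nonnegative reweighting $A'$ with at most $4n$ terms and $A\preceq A'\preceq9A$. Apply this to the vectors $\sqrt{\pi_e/2}\,(\pm b_e,1)$, whose outer products sum to $\operatorname{diag}(\mathcal L,1)$. The diagonal blocks give weights $\pi'$ on at most $4(T+1)$ pairs, with $\mathcal L(\pi')\succeq\mathcal L$ and $\sum_e\pi'_e\le9$.

Let $B=\mathcal R\,C(\delta/T)^2/\varepsilon^2$. On each of these pairs draw a link $\Delta_e$, oriented as $b_e$, with $n_e=\lceil B\pi'_e\rceil$ samples. This takes $O(T+B)$ queries. Put $\hat{\mathcal L}=\sum_en_eb_eb_e^\top\succeq B\mathcal L$, let $\rho_e$ be the length of $e$, and return

$$v(x)=\sum_en_e(\mathbf 1_x^\top\hat{\mathcal L}^{-1}b_e)\,\Delta_e/\rho_e .$$

This estimate is unbiased. Its noise terms are independent, and their squared proxies sum to $(\hat{\mathcal L}^{-1})_{xx}\le\mathcal R/B$. Fact 2.3 and a union bound over $x$ finish this direction.

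**The term $T$.** Compare the zero oracle with a noiseless oracle that has norm $3\varepsilon$ at $x$ and vanishes elsewhere. They agree until $x$ is queried. Under the zero oracle, each $x$ is therefore queried with probability at least $1-2\delta$. Thus $N^*\ge3T/4$.

**An information identity.** In the instances below, a sample is a pair $(\zeta,z)$. Here $\zeta\sim N(0,I_W)$, and $z$ is an independent vector of uniform signs. The answer at $w$ is a fixed function of $z$ and $\langle\varphi(w),\zeta+a(z)\rangle$. Only the shift $a(z)\in\mathbb R^W$ depends on the instance. We reveal both $z$ and this inner product to the estimator.

For query $n$, orthogonalize $\varphi(w)$ against the earlier queries on the same sample. Let $q_n$ be the normalized residual, or $0$ if the residual vanishes. When $q_n\ne0$, the new observation has conditional law $N(\langle q_n,a(z)\rangle,1)$. Put $I_x=\sum_nq_n(x)^2$. Then $\sum_xI_x$ is at most the number of queries.

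Suppose the shifts of two instances differ only in coordinate $x$, always by $\pm h$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\tfrac12h^2\,\mathbb E_{\mathbb P}I_x.\tag{5}$$

If an event has $\mathbb P$-probability at least $1-\delta$ and $\mathbb P'$-probability at most $p$, then data processing gives $\mathrm{KL}\ge(1-\delta)\ln(1/p)-\ln2$.

Let $c\le1/2$ be a small absolute constant. For $\varphi_x(x)>0$, put $h_x=3\varepsilon/(c\,\varphi_x(x))$.

**The term $\ln(1/\delta)$.** Take $G=c\langle\varphi(w),\zeta+a\rangle$ times a fixed unit vector. Lemma B.1 shows that Assumption 2.1 holds. The instances $a=0$ and $a=h_x\mathbf 1_x$ have means $3\varepsilon$ apart at $x$. Using (5) with $p=\delta\le1/8$ gives $\mathbb E_0I_x\ge\ln(1/\delta)/h_x^2$. Summing over $x$ yields $N^*\gtrsim\mathcal R\ln(1/\delta)/\varepsilon^2$.

**The term $\kappa$.** We may assume $\kappa>\ln(1/\delta)$, so that $\mathcal G=l^q$ and $T\le e^q$. Let $d=\lfloor e^q\rfloor$, so $\ln d\ge\kappa$. Take $z\in\{\pm1\}^{W\times[d]}$, which has $\|z\|_q\le e^2$.

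Let $W_1=\{x:\varphi_x(x)\ge3\varepsilon/c\}$. With $c_0=c^2/18$, we have $\sum_{x\in W_1}\varphi_x(x)^2\ge\mathcal R/2$. For $j\in\{0,\dots,d\}^{W_1}$, set $a(z)_x=h_xz_{x,j_x}$ if $x\in W_1$ and $j_x\ne0$, and $a(z)_x=0$ otherwise. Define

$$G(w,\xi)=c\,z\,\langle\varphi(w),\zeta+a(z)\rangle .$$

Since $h_x\le1$ on $W_1$, the variable $X=\langle u,\zeta+a(z)\rangle$ satisfies $\mathbb Ee^{\theta X}\le e^{\theta^2\|u\|_2^2}$ for all $u$ and $\theta$. Also $\|zX-\mathbb E[zX]\|_q\le e^2(|X|+\mathbb E|X|)$. Taking $u=\varphi(w)$ and $u=\varphi(w)-\varphi(w')$ shows that Assumption 2.1 holds for small $c$.

Block $x$ of $g(x)$ is $3\varepsilon$ times basis vector $j_x$, or zero if $j_x=0$. An $\varepsilon$-accurate output therefore determines $j_x$. Call the decoded value $\hat j_x$.

Draw $j$ uniformly from $[d]^{W_1}$. Then $\hat j_x=j_x$ with probability at least $1-\delta$. If the oracle uses $0$ in place of $j_x$, this probability is at most $\delta/d$. Apply (5) to the joint laws of $j$ and the transcript:

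$$\tfrac12h_x^2\,\mathbb EI_x\ge\tfrac78\ln(8d)-\ln2\ge\kappa/2 .$$

The expectation is under the same law for every $x$. Summing over $W_1$ gives $N^*\gtrsim\kappa\mathcal R/\varepsilon^2$. ∎

### B.2 Proof of Theorem 4.3

Put $A_k=r_k^2P(W,r_k)$, so that $J(W)\le\sum_{k\ge0}\sqrt{A_k}$. For any positive definite $\mathcal L$ and any nonzero $f\in\mathbb R^W$, Cauchy–Schwarz gives

$$(\mathcal L^{-1})_{xx}\ge f(x)^2/(f^\top\mathcal Lf).\tag{6}$$

**Part (i), upper bound.** Build the tree of Section 3 on $W$. Give the edge from $u$ to its parent probability $r(u)\sqrt{s_u}/\Psi_T$. Resistances add along root paths, and (2) persists as weights grow. Each root path therefore has resistance at most $4\sigma\Psi_T\le48J(W)^2$.

**Part (i), lower bound.** Let $\mu(x)=\sum_{e\ni x}\pi_e>0$, a measure of total mass at most $2$. Let $B(x,r)$ denote the closed ball in $W$. Fix $x$, put $\mu_k=\mu(B(x,r_k))$, and take

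$$f(y)=\sum_{k\ge0}\frac{r_k}{\mu_k}\,\big(r_k-\rho(x,y)\big)_+ .$$

The function $(r_k-\rho(x,\cdot))_+$ has inner product at most $1$ in absolute value with each $b_e$. That product is zero unless $e$ meets $B(x,r_k)$. Hence

$$f^\top\mathcal Lf\le2\sum_{k\le k'}\frac{r_k}{\mu_k}\frac{r_{k'}}{\mu_{k'}}\,\mu_{k'}=4f(x).$$

By (6), for every $x$,

$$\sum_{k\ge0}\frac{r_k^2}{\mu(B(x,r_k))}\le4\mathcal R.\tag{7}$$

The balls of radius $r_k/2$ around a maximum $r_k$-packing are disjoint. By (7), each has mass at least $r_k^2/(16\mathcal R)$. So $A_k\le32\mathcal R$, which is the first claim. In particular, $\sigma^2\le32\mathcal R$.

Let $K=\lceil\log_2T\rceil+1$, and call $k<K$ *large* if $A_k\ge\mathcal R/K^2$. Since $A_k\le r_k^2T$, all other indices contribute at most $\sqrt{\mathcal R}+\sigma$ to $\sum_k\sqrt{A_k}$.

Fix a large $k$. By Markov's inequality and (7), at least half of the packing points $u$ satisfy

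$$\mu(B(u,r_k/2))\le\frac4{P(W,r_k)}\le\frac{4K^2r_k^2}{\mathcal R}\le256K^2\,\mu(B(u,r_k/4)).$$

Let $b$ be the least integer with $2^b\ge\log_2(256K^2)$. Divide $[r_k/4,r_k/2]$ into $2^b$ intervals of length $r'=r_{k+b+2}$. For each such $u$, some interval $[s,s+r']$ has $\mu(B(u,s+r'))\le2\mu(B(u,s))$. Therefore

$$\sum_{x\in B(u,s)}\frac{\mu(x)}{\mu(B(x,r'))}\ge\frac12 .$$

For a fixed $k$, the balls $B(u,s)$ are disjoint. Multiplying (7) by $\mu(x)$ and summing over $x$ thus gives

$$8\mathcal R\ge4^{-b-3}\sum_{k\text{ large}}A_k.$$

By Cauchy–Schwarz, $J(W)\lesssim2^b\sqrt{K\mathcal R}$. This is the second claim.

**Part (ii).** Let $m_k$ be the largest power of two not exceeding $P(W,r_k)$. This sequence is nondecreasing, and constant from some index $k^*$ on. Form a forest with $m_k$ nodes at level $k\le k^*$ and equal branching within each level. Assign orthonormal vectors to its nodes. Map each leaf to $(2\ell)^{-1}\sum_kr_k\mathbf e_k$, where $\mathbf e_k$ is the vector of its level-$k$ ancestor. Let $W'$ be the image, so that $T/2<|W'|\le T$.

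Two leaves whose ancestors first differ at level $j$ have $\rho$-distance in $(r_j/2,r_j)$. For $r\in[r_{k+1},r_k)$, this gives $P(W',r)\le m_k\le P(W,r)$. For $r\ge\sigma$, we have $P(W',r)=1$.

For a leaf $x$, define

$$f_x(y)=\sum_{k\le k^*}r_k\sqrt{m_k}\;\mathbb I\{x,y\text{ share their level-}k\text{ ancestor}\}.$$

Then $f_x(x)=A:=\sum_{k\le k^*}r_k\sqrt{m_k}$, and $J(W)\le\sqrt2\sum_{k\ge0}r_k\sqrt{m_k}\le2\sqrt2A$.

Choose $x$ uniformly. The $k$-th summand of $f_x(y)$ then has $L^2$ norm $r_k$. If $y$ and $z$ first differ at level $j$, their summands below level $j$ cancel, and the two remaining sums have disjoint supports. Minkowski's inequality gives $\mathbb E(f_x(y)-f_x(z))^2\le8r_j^2$. Likewise $\mathbb Ef_x(y)^2\le4\sigma^2$.

So $\mathbb E(b_e^\top f_x)^2\le32$ for every pair $e$. For every design $\pi$ on $W'$, some $x$ therefore has $f_x^\top\mathcal L(\pi)f_x\le32$. By (6), $\mathcal R(W')\ge A^2/32\ge J(W)^2/256$. ∎

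**Remark B.2.** Let $W$ be the planar $n\times n$ grid with $\rho$-spacing $\sigma/n$. Then $J(W)\gtrsim\sigma\ln n$. Put half of $\pi$ on one root edge and spread the rest evenly over the grid edges. Every edge has resistance $O(\sigma^2)$. The grid with unit resistances has resistance diameter $O(\ln n)$ [12], so $\mathcal R(W)\lesssim\sigma^2\ln n$. The set $W'$ of part (ii) has no larger packing numbers, yet $\mathcal R(W')\gtrsim\mathcal R(W)\ln n$.

## C Proofs for the Instantiations

*Proof of Proposition 5.1.* Listing the points of a packing in time order gives

$$P(r)\le1+\ell S/r\qquad\text{and}\qquad P(r)\le1+\ell^2Q^2/r^2.$$

Integrating the first bound gives the first row. For the third row, use $P\le T$ below $\sigma/\sqrt T$ and the second bound above it.

In dimension at most $d$, comparing volumes gives $P(r)\le\max\{1,(3\ell D/r)^d\}$. The quantities $\ell S/r$ and $(3\ell D/r)^d$ agree at $r_*=3\ell D(3D/S)^{1/(d-1)}$. Hence

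$$J_T\le\sigma+\int_0^{r_*}\sqrt{\ell S/r}\,dr+\int_{r_*}^\infty(3\ell D/r)^{d/2}\,dr\le\sigma+4\sqrt{\ell Sr_*},$$

which gives the second row. The remaining claims follow from Main Theorem 4.1. ∎

*Proof of Proposition 5.2.* Take Gaussian noise with covariance $s^2\exp(-\rho(x,y)^2/(2\sigma^2))$, where $s^2=3\sigma^2/8$. It satisfies Assumption 2.1. Its increment over one step has variance $\omega^2\asymp\ell^2\eta^2$, and $\omega\le s/4$.

Let $V_t=\operatorname{Var}(e_t)$ and $y=V_{t-1}+\omega^2$. At a step without reset,

$$V_t=\beta_t^2V_{t-1}+(1-\beta_t)^2s^2+\beta_t\omega^2\ge\frac{ys^2}{y+s^2}\ge y-\frac{y^2}{s^2}.$$

Put $V=\max_tV_t$. Since $A\ge1$, we may assume $V\le s\omega/4$. Then $y\le s\omega/2$, so each such step adds at least $3\omega^2/4$ to the variance. Counting initialization, there are at least $T/(1+4V/(3\omega^2))$ resets, and each uses at least $s^2/V$ samples. Thus $V+4V^2/(3\omega^2)\ge s^2/A$, which implies $V\gtrsim s\omega/A$. ∎

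## D Proof for Application 2

Call $i$ an *objective step* if $v_i\le2\varepsilon$, and a *constraint step* otherwise. Let $\psi_i=f$ in the first case and $\psi_i=h$ in the second. The parameters satisfy $\eta M^2\Lambda\le\varepsilon/64$ and $\eta\varepsilon T=R^2$. Strong convexity bounds the diameter of $\mathcal W$ by $R$ and each step by $\eta M$.

**Step 1: Concentration.** By Main Theorem 4.1, with probability $1-\delta/2$ we have $|e_i|\le\varepsilon$ for all $i\le T$. Then $h(w_i)\le3\varepsilon$ at objective steps and $h(w_i)>\varepsilon$ at constraint steps.

The mirror descent inequality and convexity give

$$D_\Phi(u,w_{i+1})-D_\Phi(u,w_i)\le\eta\big(\psi_i(u)-\psi_i(w_i)\big)+\eta\,m_i(u)+\tfrac12\eta^2M^2.\tag{8}$$

Here $m_i(u)=\langle U_i-\bar U_i,u-w_i\rangle$, and $\bar U_i$ is the mean of $U_i$ given the past and the switching decision. We have $|m_i(u)|\le2M\|u-w_i\|$.

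Let $f_-=\inf\{f(w):h(w)\le3\varepsilon\}$, which is finite because $f$ is Lipschitz. Fix a deterministic $u^\circ$ with $h(u^\circ)\le3\varepsilon$ and $f(u^\circ)\le f_-+\varepsilon$.

Apply Azuma's inequality at most $T^3$ times. With probability $1-\delta/2$, we obtain $\sum_im_i(u)\le2MR\sqrt{2T\Lambda}$ for $u\in\{w^\star,u^\circ\}$, and

$$\sum_{i=s}^{t-1}m_i(w_s)\,\mathbb I\{\|w_i-w_s\|\le b\}\le2Mb\sqrt{2(t-s)\Lambda}\tag{9}$$

for all $s<t\le T$ and all $b=2^j\eta M$ with $0\le j\le\lceil\log_2T\rceil$. We work on the intersection of the two events.

**Step 2: Accuracy.** Summing (8) gives, for $u\in\{w^\star,u^\circ\}$,

$$\sum_{i\le T}\big(\psi_i(w_i)-\psi_i(u)\big)\le\Big(\frac12+\frac1{128}+\frac{\sqrt2}4\Big)\varepsilon T<\varepsilon T.\tag{10}$$

For $u=w^\star$, every constraint step contributes more than $\varepsilon$. So objective steps exist, and their average gap $f(w_i)-f(w^\star)$ is below $\varepsilon$. Convexity gives both claims about $\bar w$.

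Define $a_i=f(w_i)-f_-$ at objective steps and $a_i=h(w_i)-\varepsilon$ at constraint steps. Then $0\le a_i\le\psi_i(w_i)-\psi_i(u^\circ)+2\varepsilon$. By (10), $\sum_ia_i\le3\varepsilon T$.

**Step 3: Displacement.** We claim that for $s<t\le T$,

$$\|w_t-w_s\|^2\le4\eta\sum_{i=s}^{t-1}\big(\psi_i(w_s)-\psi_i(w_i)\big)_++3\eta\varepsilon(t-s).\tag{11}$$

Let $E$ be the sum in (11), and let $x=\max_{s\le i\le t}\|w_i-w_s\|\le T\eta M$. The claim is immediate if $x\le\eta M$. Otherwise, sum (8) with $u=w_s$ up to the maximizing index, and use (9) with $b\in[x,2x]$:

$$\tfrac12x^2\le\eta E+\tfrac12\eta^2M^2(t-s)+4\eta Mx\sqrt{2(t-s)\Lambda}.$$

The last term is at most $x^2/4+32\eta^2M^2\Lambda(t-s)$. Thus $x^2\le4\eta E+130\eta^2M^2\Lambda(t-s)$, which proves (11).

**Step 4: Quadratic variation.** If steps $s$ and $i$ have the same type, then $\psi_i(w_s)-\psi_i(w_i)=a_s-a_i\le a_s$. If $s$ is an objective step and $i$ is a constraint step, this difference is at most $2\varepsilon$.

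Call an interval $[p,p')$ *simple* if it begins with an objective step or contains only constraint steps. Every interval splits into at most two simple ones, at its first objective step.

In a simple interval, list in order the steps that have the same type as $p$. Cut the list into consecutive blocks $B_0,B_1,\dots$ of sizes $1,2,4,\dots$, with the last possibly incomplete. Let $s_j$ minimize $a_i$ over $B_j$, and append $p'$ to the sequence $(s_j)$. Note that $s_0=p$.

The interval $[s_j,s_{j+1})$ contains at most $3|B_j|$ listed steps, and $|B_j|a_{s_j}\le\sum_{i\in B_j}a_i$. Each unlisted step contributes at most $2\varepsilon$ to the sum in (11). Therefore

$$\|w_{s_{j+1}}-w_{s_j}\|^2\le12\eta\sum_{i\in B_j}a_i+11\eta\varepsilon(s_{j+1}-s_j).$$

An arbitrary interval $[p,p')$ consists of at most $2\log_2(2T)$ such pieces. By Cauchy–Schwarz,

$$\|w_{p'}-w_p\|^2\le2\eta\log_2(2T)\sum_{i=p}^{p'-1}(12a_i+11\varepsilon).$$

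Summing over disjoint intervals shows that we may take $Q^2=94R^2\log_2(2T)$.

**Step 5: Cost.** Proposition 5.1 gives $J_T^2\lesssim\sigma^2+\ell^2R^2\ln^3T$. The sample bound of Main Theorem 4.1 holds on every run, and $\tau^{-2}\lesssim\Lambda/\varepsilon^2$. Each sample needs at most two evaluations. Adding the $T$ subgradient calls completes the proof. ∎

## E Related Work

**Recursive estimation.** The problem, the noise assumptions and both applications come from Luo et al. [1]. Their theorem analyzes existing recursions, whereas ours obtains a better bound by changing the estimator. Diakonikolas [13] proves high-probability bounds for clipped recursive differences in smooth spaces under second-moment assumptions. We keep the light tails of [1].

**Adaptation to the trajectory.** Gokhale, Khodak and Silwal [5] obtain costs proportional to total path length, the type of bound in the first row of Proposition 5.1. Binary trees over time appear in dynamic trace estimation [6]. Chen et al. [7] use one along adaptive trajectories and bound its cost through drift and martingale motion. The observation that a tree can exploit diffusive motion is therefore earlier than this paper.

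Neither approach exploits revisits. Consider repeated laps of a circle of circumference $\sigma/\ell$, with $3\cdot2^j$ steps per lap. A binary time tree has a link of $\rho$-length $\asymp\sigma$ in every lap. Like a path-length bound, it pays order $\sigma^2/\varepsilon^2$ per lap. Here $J_T\lesssim\sigma$, so (4) pays this amount once.

**Sources of the techniques.** Telescoping across spatial scales is the multilevel method for parametric integration [14]. The anchor rule is a variant of the cover tree [15]. The integral $J$ is Pisier's entropy integral for square-integrable increments, and (2) is a majorizing-measure condition; see [16]. Raising weights until a constraint holds follows online primal-dual methods [17]. The union bound over short descriptions is an idea from adaptive data analysis [18].

Optimal design of difference networks is studied in [19, 20], and Lemma B.1 is an equivalence argument of Kiefer–Wolfowitz type. The change of measure in Appendix B is of the kind used for bandits [21].

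**Constrained optimization.** Rates of order $\varepsilon^{-2}$ for convex expectation constraints are known for other algorithms, including the primal-dual method of [22]. Theorem 6.1 concerns the primal switching method and shows that its $\varepsilon^{-3}$ rate came from the estimator. Using past iterates as comparators, as in Appendix D, follows last-iterate analyses such as [23].
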